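# Learning Optimal Commitment from Interceptions Against Mean-Based Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Query algorithms for security games assume that the attacker sees the defender's current strategy and that the defender sees every attack. A smuggler, however, knows only past patrols, and he is seen only when caught. We show that the optimal commitment can still be learned. The attacker may follow any *mean-based* rule, such as fictitious play or multiplicative weights, that rarely chooses a target trailing the historically best one by more than a known slack $R$. In security games with linear payoffs and schedules closed under subsets, our defender observes only interceptions, and her total loss over $T$ rounds, relative to the optimal commitment, is $\tilde O(R+1)$ with high probability. The hidden factor is polynomial in the number of targets, two known conditioning parameters, and $\log T$. The linear dependence on $R$ is optimal. In general games, learning against such opponents is known to take exponentially many rounds.

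## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized deployment of her resources and an attacker chooses the target that suits him best [14]. The optimal commitment depends on the attacker's payoffs, which the defender rarely knows. Letchford et al. [11] proposed to learn them from the attacker's responses. Blum, Haghtalab and Procaccia [2] proved that polynomially many best-response queries suffice, although the defender has exponentially many pure strategies. Later work made the bound nearly linear in the number of targets [12, 6].

The application that Blum et al. propose is routine enforcement against smuggling. There, neither half of a best-response query is available. The smuggler cannot see today's mixed strategy, so he must rely on the record of past patrols. The defender does not learn which route he took unless she intercepts him.

The first difficulty is serious. An attacker who responds to the entire record answers a new query only after it outweighs all earlier ones, so each query multiplies the elapsed time. Query algorithms can be simulated efficiently against opponents who adapt quickly to change [4, 7]. The classical rules do not: fictitious play, multiplicative weights, follow the perturbed leader and EXP3 are *mean-based* [3], meaning that they follow cumulative payoffs.

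A leader who knows a no-regret learner's payoffs can earn the commitment value under mild conditions [5]. With unknown payoffs, Brown et al. [4] exhibit games in which a mean-based learner forces exponentially many rounds. The closest positive result is due to Ananthakrishnan et al. [1]. They find a locally optimal commitment against a mean-based agent, and observe that local optima are global in security games. Their bound is exponential in the inverse accuracy, which they prove unavoidable in general games. Zhang et al. [15] obtain positive results for particular update rules, such as mirror ascent with a known regularizer and step sizes. All of these algorithms observe the opponent in every round. To our knowledge, no polynomial bound was known for security games, even for fictitious play with every attack observed.

**Our approach and results.** We work in the model of Blum et al.: payoffs are linear, schedules are closed under subsets, and every nonempty best-response region contains a ball of radius $\rho$. Suppose that there are $n$ targets and that being caught costs the attacker at least $\beta$. Against any mean-based attacker with slack $R$, a defender who knows $\rho,\beta,R$ and sees only interceptions can keep her total loss over $T$ rounds below

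$$\mathrm{poly}\big(n,\tfrac1\beta,\tfrac1\rho\big)\cdot\big(R+\log\tfrac{T}{\delta}\big)\log T$$

with probability $1-\delta$ (Theorem 1). In terms of $T$, this is $O(\log^2T)$ against exact fictitious play and $\tilde O(\sqrt T)$ against multiplicative weights. For long horizons, a loss of order $(R+1)/\rho$ is unavoidable (Proposition 1). There are three ingredients.

- We show that the entire optimal commitment can be read off from one linear program over a *single* best-response region. The defender never has to search for other regions.
- We solve such a program without queries, using only the times at which the attacker leaves the region (Theorem 2). This replaces the membership-oracle algorithm [8] used by Blum et al., and it works for arbitrary affine payoffs.
- We keep the attacker's cumulative payoffs nearly tied. A short intervention then directs him to the defender's preferred target, while her estimate continues to improve.

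The same tools give two further results. Against the best-responding attacker of Blum et al., interceptions alone suffice with only logarithmic dependence on the precision (Theorem 3). In every nondegenerate bimatrix game with observed actions, the loss against a mean-based follower is $O((R+1)\log T)$, with a game-dependent constant (Corollary 1).

## 2 Preliminaries

There are $n\ge2$ targets. A mixed strategy of the defender induces a *coverage vector* $\mathbf p\in[0,1]^n$, where $p_t$ is the probability that target $t$ is protected. The implementable coverage vectors form a polytope $\mathcal P$. As in [2], subsets of schedules are schedules, so $\mathcal P$ is *downward closed*: lowering coordinates toward zero preserves membership [2, Lemma 2]. Every target can be protected, so $\mathcal P$ contains the unit vectors $\mathbf e_t$ and their average $\mathbf 1/n$.

If target $t$ is attacked while covered with probability $x$, the defender receives $U_d(t,x)$ and the attacker receives $u_t(x)=a_t-b_tx$. Both functions are linear with values in $[-1,1]$, and $U_d(t,\cdot)$ is increasing. Let $\mathrm{br}(\mathbf p)$ maximize $u_t(p_t)$, with ties broken by a fixed priority order, and let

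$$\mathrm{OPT}=\sup_{\mathbf p\in\mathcal P}U_d\big(\mathrm{br}(\mathbf p),p_{\mathrm{br}(\mathbf p)}\big).$$

Two parameters describe the conditioning of the game.

- For every target, $b_t\ge\beta$, where $0<\beta\le1$. Note that $b_t\le2$.
- Every nonempty region $\mathcal P_t=\{\mathbf p\in\mathcal P:\mathrm{br}(\mathbf p)=t\}$ contains a Euclidean ball of radius $\rho>0$.

We write $N=\lceil n/(\beta\rho)\rceil$. Since $\rho\le1/2$, we have $N\ge2n\ge4$.

The game is played for $T\ge2$ rounds. In round $i$ the defender chooses $\mathbf p^i\in\mathcal P$ and draws a deployment with this coverage. The attacker chooses a target $t_i$ without seeing the draw. The attack is *intercepted* if $t_i$ is protected.

The *score* of target $t$ at time $\tau$ is $G_t(\tau)=\sum_{i\le\tau}u_t(p^i_t)$. We say that $t$ *trails* by $\max_{t'}G_{t'}(\tau)-G_t(\tau)$.

**Definition 1** (mean-based play). *Let $R\ge0$ be an integer. Round $i$ is* regular *if $t_i$ trails by at most $R$ at time $i-1$. The play is* $R$-mean-based *if at most $R$ rounds are not regular.*

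Subject to this condition, the attacker may be adversarial. Fictitious play on past coverage vectors has $R=0$.

An attacker who sees only realized deployments also fits the definition. By Azuma's inequality, realized cumulative payoffs stay within $O(\sqrt{T\log(nT/\delta)})$ of the scores with probability $1-\delta$. Hence fictitious play on realized deployments, and multiplicative weights with step size $1/\sqrt T$, have $R=O(\sqrt T\log(nT/\delta))$ with probability $1-\delta$. More generally, an $\alpha$-mean-based algorithm in the sense of [3] plays each action that is $\alpha T$ behind with probability at most $\alpha$. It has $R=O(n\alpha T+\sqrt{T\log(nT/\delta)})$ with probability $1-\delta$.

## 3 Problem Formulation and Technical Approach

The defender knows $\mathcal P$, $U_d$, $\beta$, $\rho$, $R$ and $T$. She knows neither the attacker's payoffs nor his learning rule. She observes $t_i$ if the attack is intercepted, and nothing otherwise. Her *loss* is

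$$\sum_{i=1}^T\big(\mathrm{OPT}-U_d(t_i,p^i_{t_i})\big).$$

Each round contributes at most 2.

The standard approach solves one linear program per target. Against a mean-based attacker this is costly, because moving the historical average to a new region can multiply the elapsed time. We instead fix one target $s$, the *sentinel*, and solve only

$$
\begin{aligned}
\text{maximize}\quad & f_s(\mathbf p)=\frac{4n}{\beta}\,p_s-\sum_{t\ne s}p_t\\
\text{s.t.}\quad & u_s(p_s)\ge u_t(p_t)\ \text{ for all } t,\qquad \mathbf p\in\mathcal P.
\end{aligned}\tag{1}
$$

The first term drives the attacker's payoff down, and the second removes unnecessary coverage.

To solve (1), the defender first builds up a lead for the sentinel. She then plays the best strategy that *might* be feasible, given what she has seen. If it is infeasible, the lead erodes, the attacker leaves, and she tries again. Each attempt has objective value at least the optimum, so its length does not matter. Only rebuilding the lead has a cost, and these costs add up instead of multiplying.

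## 4 Main Result

**Theorem 1.** *Consider a security game as in Section 2, and let $\delta\in(0,1)$. Algorithm 2 observes only interceptions. With probability at least $1-\delta$, if the play is $R$-mean-based then the loss is*

$$O\big(N^{16}\,(R+\log\tfrac{nT}{\delta})\log T\big).$$

We have not optimized the exponent of $N$. Some polynomial dependence on $N$ is needed, in contrast to the query model, because the attacker remembers even a single badly chosen round. The following bound is proved in Appendix A.4.

**Proposition 1.** *For all $\gamma\in(0,1/2]$, $R$ and $T$, there are two three-target games with $\beta=1/2$ and $\rho=\gamma/8$, differing only in the attacker's payoffs, and an $R$-mean-based attacker for each, with the following property. Every defender, even one who observes all attacks, has loss at least $\frac12\min\{T,(R+\frac12)/\gamma\}-\frac14$ with probability at least $1/2$ in one of the games.*

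Sections 4.1–4.5 prove Theorem 1. The proofs of three lemmas are deferred to the appendix.

### 4.1 One Region Determines the Optimum

Define

$$\lambda=\min_{\mathbf p\in\mathcal P}\max_tu_t(p_t),\qquad S=\{t:a_t>\lambda\},\qquad p^*_t=\max\Big\{0,\frac{a_t-\lambda}{b_t}\Big\}.$$

Thus $u_t(x)-\lambda=b_t(p^*_t-x)$ for $t\in S$. The vector $\mathbf p^*$ is the conservative optimal strategy of [2]. Its minimax description is known [10, 6], and Appendix A.1 proves the form that we need.

**Lemma 1.**

1. *$\mathbf p^*\in\mathcal P$.*
2. *For every $\mathbf p\in\mathcal P$, we have $\max_{t\in S}u_t(p_t)\ge\lambda$, and $u_t(p_t)\le\lambda$ for $t\notin S$.*
3. *$\mathcal P_t\neq\emptyset$ if and only if $t\in S$, and then $p^*_t\ge2\rho$. Moreover, $\mathrm{OPT}=\max_{t\in S}U_d(t,p^*_t)$.*

Any approximate solution of (1) is close to $\mathbf p^*$, whichever sentinel in $S$ is used.

**Lemma 2.** *Let $s\in S$, $\mathbf p\in\mathcal P$ and $\zeta\ge0$. Suppose that $u_s(p_s)\ge u_t(p_t)-\zeta$ for all $t$, and that $f_s(\mathbf p)\ge f_s(\mathbf p^*)-\zeta$. Then $\|\mathbf p-\mathbf p^*\|_\infty\le5n\zeta/\beta^2$.*

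*Proof.* Let $v=\max_tu_t(p_t)-\lambda\ge0$. For every $t$, the number $y_t=p_t-p^*_t+v/\beta$ is nonnegative. Also $b_s(p^*_s-p_s)\ge v-\zeta$, so $p^*_s-p_s\ge v/2-\zeta/\beta$. Therefore

$$\zeta\ge f_s(\mathbf p^*)-f_s(\mathbf p)\ge\frac{4n}{\beta}\Big(\frac v2-\frac\zeta\beta\Big)+\sum_{t\ne s}y_t-\frac{nv}{\beta}.$$

This gives $nv/\beta+\sum_{t\ne s}y_t\le5n\zeta/\beta^2$. The lemma follows, because $-v/\beta\le p_t-p^*_t\le y_t$ for $t\ne s$, and $-v/\beta\le p_s-p^*_s\le\zeta/\beta$. ∎

### 4.2 Optimizing over a Region Without Queries

This subsection does not use the structure of security games. A leader chooses points of a compact convex set $Q\subseteq\mathbb R^d$. A follower has $n$ actions with unknown affine payoffs $u_t:Q\to[-1,1]$. Scores and mean-based play are defined as before.

Some of the follower's moves are reported to the leader as they occur. We say that reports have *lag* $h$, for an integer $h>R$, if whenever an action is played $h$ times in an interval of rounds, more than $R$ of those plays are reported. Full observation has lag $R+1$.

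For an affine function $g$ on $Q$, write $g[\tau]=\sum_{i\le\tau}g(\mathbf p^i)$. Algorithm 1 maintains a set $\Theta_t$ of candidates for the function $u_s-u_t$.

---

**Algorithm 1** PURSUE (action $s$, point $\mathbf p^\circ$, margin $\gamma$, objective $f$)

Set $E=4nh$ and $\sigma=\lceil(4d+6)E/\gamma\rceil$. For $t\ne s$, let $\Theta_t$ be the set of affine $g:Q\to[-2,2]$ with $g(\mathbf p^\circ)\ge\gamma$. Repeat the following, where $\tau$ always denotes the current time.

1. From every $\Theta_t$, delete all $g$ with $g[\tau]<-E$.
2. Play $\mathbf p^\circ$ for $\sigma$ rounds.
3. Choose $\mathbf z\in Q$ and $g_t\in\Theta_t$ for $t\ne s$ to maximize $f(\mathbf z)$, subject to $g_t(\mathbf z)\ge0$ for all $t\ne s$.
4. Play $\mathbf z$ until some $t\ne s$ has been reported more than $R$ times during this step. Call this an *alarm for $t$*. Delete from $\Theta_t$ all $g$ with $g[\tau]>E$.

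---

**Theorem 2.** *Suppose that the play is $R$-mean-based, that reports have lag $h$, and that $\mathbf p^\circ\in Q$ satisfies $u_s(\mathbf p^\circ)\ge u_t(\mathbf p^\circ)+\gamma$ for all $t\ne s$, where $0<\gamma\le1$. Let $f$ be continuous, and let $f^*$ be its maximum over the points of $Q$ at which $s$ is a best response. Start Algorithm 1 after any history of play in $Q$ at whose end $s$ trails by at most $E$. Then, from that time up to time $T$:*

1. *$s$ never trails by more than $E$;*
2. *in all but $W=n(d+1)(\sigma+nh)\log_2T=O(n^2d^2h\log T/\gamma)$ rounds, the follower plays $s$ and the leader's point has value at least $f^*$.*

Ananthakrishnan et al. [1] also move toward the optimum of an outer approximation of a region, and they search for each boundary that they cross. Algorithm 1 performs no such search. Alternating between a safe action and an optimistic one is familiar from conservative bandits [9], and our count of alarms is an eluder-dimension argument [13].

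*Proof.* Let $g^*_t=u_s-u_t$, so that $g^*_t[\tau]=G_s(\tau)-G_t(\tau)$. We first show, by induction on the iterations, that part 1 holds and that $g^*_t$ is never deleted.

At the start of an iteration, $g^*_t[\tau]\ge-E$ for all $t\neq s$, so step 1 keeps $g^*_t$. These sums increase during step 2, and end at no less than $\sigma\gamma-E\ge(4d+5)E$.

Suppose that $s$ trails by more than $E$ after some round of step 4. Score differences change by at most 2 per round, and $E-2(nh+1)\ge R$. So $s$ trailed by more than $R$ at the start of each of the $nh$ preceding rounds. These rounds belong to the same step, because $s$ led when the step began. The follower played $s$ in at most $R<h$ of them, and thus played some other action at least $h$ times. An alarm would then have ended the step earlier, a contradiction.

At an alarm for $t$, the action $t$ has been played in a regular round of the step. Hence $g^*_t[\cdot]$ was at most $R$ at some time during the step. It started above $R$ and changes by the same amount in every round, so it is still at most $R\le E$ at the alarm. Step 4 therefore keeps $g^*_t$, which completes the induction. In particular, every point chosen in step 3 satisfies $f(\mathbf z)\ge f^*$.

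Now fix $t$, and let $\tau_1<\tau_2<\cdots$ be the times of its alarms. The affine functions on $Q$ form a space of dimension $D\le d+1$. In this space, consider the symmetric convex bodies

$$B_k=\big\{\phi:\ |\phi|\le4\text{ on }Q,\ \ |\phi[\tau_j]|\le2E\text{ for all }j\le k\big\}.$$

Let $g$ be the candidate for $t$ chosen in the iteration that ends at $\tau_k$, and let $\phi=g-g^*_t$. Both $g$ and $g^*_t$ survived the deletions at times $\tau_j$ for $j<k$, so $\phi\in B_{k-1}$. The sum $g[\cdot]$ was at least $-E$ when the iteration began, gained at least $\sigma\gamma$ in step 2, and did not decrease in step 4. Since $g^*_t[\tau_k]\le E$,

$$\phi[\tau_k]\ge\sigma\gamma-2E\ge4DE.$$

Use the linear functional $\psi\mapsto\psi[\tau_k]$ as a coordinate, and let $A$ be the volume of the section of $B_{k-1}$ on which it vanishes. The body $B_{k-1}$ contains the two cones over this section with apexes $\pm\phi$, so its volume is at least $2A\cdot4DE/D=8AE$. By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. Hence

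$$\mathrm{vol}(B_k)\le4AE\le\tfrac12\mathrm{vol}(B_{k-1}).$$

Every $B_k$ contains $B_0/T$. Consequently, there are at most $D\log_2T$ alarms for $t$.

There are thus at most $n(d+1)\log_2T$ iterations. Each has $\sigma$ rounds in step 2, and at most $nh$ rounds in step 4 in which the follower does not play $s$. This proves part 2. ∎

### 4.3 A Coarse Estimate from Interceptions

We return to security games, where the reports are interceptions. Let $H=\lceil2(R+\ln(nT/\delta))\rceil$. The next lemma is proved in Appendix A.2.

**Lemma 3.** *With probability at least $1-\delta$, the following holds for every target $t$, every interval of rounds and every $\pi>0$. If $t$ is attacked at least $H/\pi$ times in the interval while its coverage is at least $\pi$, then there are more than $R$ interceptions at $t$ in the interval.*

Until the end of Section 4.5, we assume that this event holds and that the play is $R$-mean-based. The remaining arguments are deterministic. If the horizon ends during a procedure, our bounds on its length apply to the part that was executed.

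**Lemma 4.** *For every $\xi\in(0,1)$, the defender can play the first $\tau_1=O(N^{10}\xi^{-2}H\log T)$ rounds so that her average strategy $\bar{\mathbf p}$ satisfies $\|\bar{\mathbf p}-\mathbf p^*\|_\infty\le\xi$.*

*Proof.* Set $\zeta=\xi\beta^2/(5n)$, $\omega=\zeta\beta/(10n)$ and

$$Q=\{\mathbf p\in\mathcal P:p_t\ge\omega/(2n)\text{ for all }t\}.$$

While the defender plays in $Q$, reports have lag $h=\lceil2nH/\omega\rceil$, by Lemma 3.

To find a sentinel, she plays $\mathbf 1/n$ for $\tau_0=\lceil12n^2h/\beta\rceil$ rounds. Some target has more than $R$ interceptions in the last $nh$ of these rounds. Let $s$ be such a target. It was attacked in a regular round among them, so at time $\tau_0$ it trails by at most $R+2nh\le3nh$. Dividing by $\tau_0$ gives $u_s(1/n)\ge u_t(1/n)-\beta/(4n)$ for all $t$.

At $\mathbf p^\circ=\mathbf 1/n-\mathbf e_s/(2n)\in Q$, target $s$ therefore beats every other target by at least $\gamma=\beta/(4n)$. In particular, $s\in S$. The defender runs PURSUE$(s,\mathbf p^\circ,\gamma,f_s)$ on $Q$ until time

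$$\tau_1=\Big\lceil\frac{10n(\tau_0+W)}{\beta\zeta}+\frac E\zeta\Big\rceil.$$

The function $f_s$ is $(5n/\beta)$-Lipschitz in the maximum norm. The point $(1-\omega)\mathbf p^*+\omega\mathbf p^\circ$ lies in $Q$ and has $s$ as a best response, so $f^*\ge f_s(\mathbf p^*)-\zeta/2$. By Theorem 2,

$$f_s(\bar{\mathbf p})\ge f^*-\frac{5n}{\beta}\cdot\frac{\tau_0+W}{\tau_1}\ge f_s(\mathbf p^*)-\zeta,$$

and $u_s(\bar p_s)\ge u_t(\bar p_t)-E/\tau_1\ge u_t(\bar p_t)-\zeta$ for all $t$. Lemma 2 gives the required accuracy.

Finally, $W=O(n^5h\log T/\beta)$ and $h=O(n^2H/(\zeta\beta))$. Hence $\tau_1=O(n^{10}\beta^{-7}\xi^{-2}H\log T)$. ∎

### 4.4 Keeping the Scores Level

Lemma 4 already learns $\mathbf p^*$ in polynomially many rounds. To obtain a loss that is linear in $R$, we use it only once, with an accuracy that does not depend on $T$. Fix

$$\xi=\frac1{10^4N^3},\qquad m=R+\lceil2H/\rho\rceil,\qquad\kappa=4nm.$$

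Note that $\kappa=O(NH)$. By Lemma 1, the estimate identifies $S=\{t:\bar p_t>\rho\}$. Let $\hat{\mathbf p}\in\mathcal P$ be $\bar{\mathbf p}$ with the coordinates outside $S$ set to zero. All later strategies vanish outside $S$.

Write $Z_t(\tau)=G_t(\tau)-\lambda\tau$. Lemma 1, applied to the average strategy, shows that at all times $\max_{t\in S}Z_t\ge0$, while $Z_t\le0$ for $t\notin S$. For $t\in S$, define the *lead*

$$\Lambda_t=Z_t-\max\big(\{0\}\cup\{Z_{t'}:t'\in S\setminus\{t\}\}\big).$$

Then $t$ trails by exactly $\max\{0,-\Lambda_t\}$. If $\Lambda_t>R$ and the next round is regular, then $t$ is attacked.

The *spread* is $\max_{t\in S}Z_t-\min_{t\in S}Z_t$, which is the most by which a target in $S$ trails. A time is *level* if the spread is at most $2\kappa$.

To *bait* $t\in S$ is to play $\hat{\mathbf p}-\rho\mathbf e_t$. This strategy still covers $t$ with probability at least $\rho/2$. One round of baiting $t$ changes $Z_{t'}$ by at most $2\xi$ for each $t'\in S\setminus\{t\}$. It increases $\Lambda_t$ by at most 2 and by at least

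$$\beta\rho-4\xi\ge\frac n{2N}\ge\frac1N.\tag{2}$$

In a *pass*, the defender takes the targets of $S$ in turn, and baits each until there have been more than $R$ interceptions at it during its turn. The next lemma is proved in Appendix A.3.

**Lemma 5.** *A pass that starts with spread $\Delta$ lasts $L\le4N(\Delta+\kappa)$ rounds, and it ends with spread at most $\kappa+4\xi L\le(5\kappa+\Delta)/4$. In particular, a pass that starts at a level time ends at one.*

Level times serve as measurements. Write $\mathrm{osc}(\mathbf q)=\max_{t\in S}u_t(q_t)-\min_{t\in S}u_t(q_t)$. If $\mathbf q$ is the average strategy between two level times that are at least $\ell$ rounds apart, then

$$\mathrm{osc}(\mathbf q)\le4\kappa/\ell.\tag{3}$$

We first use (3) to find a direction in which the attacker's payoffs on $S$ fall at nearly equal rates. Starting at a level time, the defender runs complete passes until at least $\kappa/\xi$ rounds have elapsed. Let $w_t$ be $\rho$ times the fraction of these rounds spent baiting $t$.

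**Lemma 6.** *Let $\mathbf q\in\mathcal P$ vanish outside $S$, and let $v=\max_{t\in S}u_t(q_t)-\lambda$. Let $\mathbf z=\mathbf q+\mu\mathbf w$, where $\mu\ge0$ is maximal subject to $\mathbf z\in\mathcal P$. Then for every $t\in S$,*

$$|u_t(z_t)-\lambda|\le\mathrm{osc}(\mathbf q)+16N\xi v.$$

*Proof.* The average strategy during the passes is $\hat{\mathbf p}-\mathbf w$. By (3), $\mathrm{osc}(\hat{\mathbf p}-\mathbf w)\le4\xi$. Also $\mathrm{osc}(\hat{\mathbf p})\le4\xi$. So the numbers $b_tw_t$, for $t\in S$, differ by at most $8\xi$. The largest is at least $\beta\rho/n\ge1/N$, and hence all are at least $1/(2N)$.

By Lemma 1, $\max_{t\in S}u_t(z_t)\ge\lambda$, which forces $\mu\le2Nv$. Furthermore, $\min_{t\in S}u_t(z_t)\le\lambda$. Otherwise $z_t<p^*_t$ throughout $S$, and downward closure would allow a larger $\mu$. Therefore

$$|u_t(z_t)-\lambda|\le\mathrm{osc}(\mathbf z)\le\mathrm{osc}(\mathbf q)+8\xi\mu\le\mathrm{osc}(\mathbf q)+16N\xi v.\qquad∎$$

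### 4.5 The Algorithm

---

**Algorithm 2** LEARN-AND-COMMIT (slack $R$, horizon $T$, confidence $\delta$)

1. Run the procedure of Lemma 4, and compute $S$ and $\hat{\mathbf p}$.
2. Run $\lceil\log_2T\rceil$ passes.
3. Run further passes until at least $\kappa/\xi$ more rounds have elapsed, and compute $\mathbf w$ from them.
4. Set $\mathbf z\leftarrow\hat{\mathbf p}$. For $\ell=1,2,4,\ldots$, run the following *epoch*.

   (a) Choose $\hat t\in\arg\max_{t\in S}U_d(t,z_t)$, and bait it for $23N\kappa$ rounds.

   (b) Play $\mathbf z$ for $\ell$ rounds.

   (c) Run one pass.

   (d) Let $\mathbf q$ be the average strategy of the epoch. Set $\mathbf z\leftarrow\mathbf q+\mu\mathbf w$, with $\mu$ maximal subject to membership in $\mathcal P$.

---

**Theorem 1** (restated). *In a security game as in Section 2, with probability at least $1-\delta$, if the play is $R$-mean-based then Algorithm 2 has loss $O(N^{16}H\log T)$.*

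*Proof.* Step 1 takes $\tau_1=O(N^{16}H\log T)$ rounds and leaves spread at most $4\xi\tau_1$, which is at most $T$ if the step is completed. By Lemma 5, after $k$ passes the spread is at most $5\kappa/3+4^{-k}\cdot4\xi\tau_1$. So step 2 ends at a level time, and it takes $O(\tau_1+N\kappa\log T)$ rounds. Step 3 takes $O(N^3\kappa)$ rounds and also ends at a level time.

We claim that every epoch starts at a level time, with $\mathbf z\in\mathcal P$ vanishing outside $S$ and

$$|u_t(z_t)-\lambda|\le10\kappa/\ell\quad\text{for all }t\in S.\tag{4}$$

This is immediate for $\ell=1$. Suppose that it holds for some epoch.

After step 4(b), the spread $\Delta$ is at most $2\kappa+46N\kappa+20\kappa$, so $\Delta+\kappa\le52N\kappa$. By Lemma 5, the pass lasts $L\le208N^2\kappa$ rounds and ends with spread at most $\kappa+4\xi L\le2\kappa$. The epoch thus ends at a level time, and (3) gives $\mathrm{osc}(\mathbf q)\le4\kappa/\ell$.

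During the epoch, each $Z_t$ with $t\in S$ grows by at most $46N\kappa+10\kappa+2L\le430N^2\kappa$. Hence Lemma 6 applies with $v\le430N^2\kappa/\ell$. The new $\mathbf z$ satisfies

$$|u_t(z_t)-\lambda|\le\frac{(4+6880N^3\xi)\kappa}{\ell}\le\frac{10\kappa}{2\ell},$$

which proves the claim.

It remains to bound the loss of an epoch. At its start, $\Lambda_{\hat t}\ge-2\kappa$. By (2), step 4(a) raises this lead to at least $21\kappa$. By (4), step 4(b) lowers it by at most $20\kappa$. Since $\kappa>R$, every regular attack in step 4(b) is on $\hat t$.

By (4), $|z_t-p^*_t|\le10\kappa/(\beta\ell)$ for $t\in S$. The functions $U_d(t,\cdot)$ are 2-Lipschitz, so Lemma 1 and the choice of $\hat t$ give

$$U_d(\hat t,z_{\hat t})\ge\mathrm{OPT}-\frac{20\kappa}{\beta\ell}.$$

The regular rounds of step 4(b) therefore lose at most $20\kappa/\beta$ in total. Steps 4(a) and 4(c) lose $O(N^2\kappa)$.

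There are at most $1+\log_2T$ epochs, and all irregular rounds together lose at most $2R$. So step 4 loses $O(N^3H\log T)$. The only probabilistic assumption was the event of Lemma 3. ∎

### 4.6 Two Further Consequences

Lemma 2 also handles unobserved attacks in the original model of [2]. There, a target may need exponentially small coverage, so attacks on it are essentially never seen. But program (1) only asks whether the sentinel is attacked, and the sentinel can be kept well covered. The proof is in Appendix A.5.

**Theorem 3.** *In a security game as in Section 2, suppose that the attacker plays $\mathrm{br}(\mathbf p^i)$ in every round $i$. For $\epsilon,\delta\in(0,1)$, a defender who observes only interceptions can find a strategy with payoff at least $\mathrm{OPT}-\epsilon$, with probability $1-\delta$, in $O(n^{5.5}\log^2\frac N{\epsilon\delta})$ rounds.*

Theorem 2 in turn applies to general bimatrix games, with $d$ leader actions, $n$ follower actions and payoffs in $[-1,1]$. The *value* of a follower action is the leader's highest payoff from it, among strategies to which it is a best response. For $\gamma\in(0,1]$, call the game *$\gamma$-nondegenerate* if two conditions hold.

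- Each follower action either beats all others by at least $\gamma$ somewhere, or is at least $\gamma$ worse than a best response everywhere.
- Among actions of the first kind, the highest value exceeds all the others by at least $\gamma$.

**Corollary 1.** *In a $\gamma$-nondegenerate game, suppose that the leader knows her own payoffs, $\gamma$ and $R$, and observes every move of an $R$-mean-based follower. Then she can keep her loss below $C(n,d,\gamma)(R+1)+O(n^2d^3\gamma^{-2}(R+1)\log T)$.*

The proof is in Appendix A.6. The constant $C$ comes from an exhaustive search for a starting point, and is not polynomial. Lemma 2 is what removes this search in security games.

## 5 Discussion

In security games, the defender can learn the optimal commitment although the attacker never sees her mixed strategy and she never sees a successful attack. Up to logarithmic factors and the exponent of $N$, her loss matches the lower bound of Proposition 1.

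Like the result of [2], Theorem 1 bounds interaction and not computation. We make no claim about the running time of step 3 of Algorithm 1, and the exponent 16 is far too large for direct use. The algorithm also needs valid bounds on $R$, $\beta$ and $\rho$, and it relies on linear payoffs and a single attacker type. Finding the right exponent, and adapting to an unknown slack, are natural next steps.

## References

[1] N. Ananthakrishnan, Y. Dagan, and K. Yang. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471, 2025.

[2] A. Blum, N. Haghtalab, and A. D. Procaccia. Learning optimal commitment to overcome insecurity. In *NIPS*, 2014.

[3] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. In *EC*, 2018.

[4] W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? In *NeurIPS*, 2023.

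[5] Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. In *NeurIPS*, 2019.

[6] N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022.

[7] N. Haghtalab, C. Podimata, and K. Yang. Calibrated Stackelberg games: Learning optimal commitments against calibrated agents. In *NeurIPS*, 2023.

[8] A. Tauman Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2), 2006.

[9] A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. In *NIPS*, 2017.

[10] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe. Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. *JAIR*, 41, 2011.

[11] J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. In *SAGT*, 2009.

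[12] B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. In *AAAI*, 2019.

[13] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[14] M. Tambe. *Security and Game Theory: Algorithms, Deployed Systems, Lessons Learned*. Cambridge University Press, 2011.

[15] Y. Zhang, Y.-A. Ma, and E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

A minimizer in the definition of $\lambda$ dominates $\mathbf p^*$ coordinatewise. Downward closure gives part 1.

For $t\notin S$, we have $u_t(p_t)\le a_t\le\lambda$. Suppose that $u_t(p_t)<\lambda$ for all $t\in S$. Mixing $\mathbf p$ with a small amount of $\mathbf 1/n$ preserves these strict inequalities and gives every other target positive coverage. All payoffs are then below $\lambda$, a contradiction. This proves part 2.

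Every $\mathbf p\in\mathcal P_t$ satisfies $u_t(p_t)\ge\lambda$, that is, $p_t\le(a_t-\lambda)/b_t$. A ball of radius $\rho$ in $[0,1]^n$ contains a point with $p_t\ge2\rho$. So if $\mathcal P_t\ne\emptyset$, then $t\in S$ and $p^*_t\ge2\rho$, and the defender's payoff on $\mathcal P_t$ is at most $U_d(t,p^*_t)$. Conversely, for $t\in S$, lowering coordinate $t$ of $\mathbf p^*$ by an arbitrarily small amount makes $t$ the unique best response. This proves part 3. ∎

### A.2 Proof of Lemma 3

Fix a target $t$ and a starting round. From that round on, let $I$ count the interceptions at $t$, and let $Y$ be the sum of $p^i_t$ over the rounds with $t_i=t$. Given the past, $\mathbf p^i$ and $t_i=t$, an interception has probability $p^i_t$. Since $1-x+x/e\le e^{-x/2}$ for $x\in[0,1]$, the process $\exp(Y/2-I)$ is a nonnegative supermartingale that starts at 1.

By Ville's inequality, it reaches $nT/\delta$ with probability at most $\delta/(nT)$. It does reach this value if $Y\ge H$ and $I\le R$ at some time. A union bound over targets and starting rounds completes the proof. ∎

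### A.3 Proof of Lemma 5

Consider the turn of target $t$. Let $L_t$ be its length, and suppose that $t$ initially trails by $\Delta_t$. By (2), the lead $\Lambda_t$ exceeds $R$ after at most $2N(\Delta_t+R)/n+1$ rounds, unless the turn has already ended. From then on, every regular attack is on $t$, so Lemma 3 ends the turn within $m$ more rounds. Thus

$$L_t\le\frac{2N(\Delta_t+R)}{n}+2m.\tag{5}$$

The turn includes a regular attack on $t$, and $\Lambda_t$ only increases. So $t$ trails by at most $R$ when its turn ends.

Next we bound the growth of $M=\max_{t'}Z_{t'}$ during the turn. The maximum in the definition of $\Lambda_t$ starts at no more than $M$ and grows by at most $2\xi$ per round. Hence, up to the first time at which $\Lambda_t>R$, the value $M$ grows by at most $2\xi L_t+R+2$. Afterwards it grows by at most $2m$. Since $R+2\le m$, the total growth is at most $3m+2\xi L_t$. The amount by which any other target of $S$ trails therefore grows by at most $3m+4\xi L_t$.

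It follows that $\Delta_t\le\Delta+3nm+4\xi L$ for every $t$. Summing (5), and using $N\ge2n$ and $R+m/2\le nm$, gives

$$L\le2N(\Delta+3nm+4\xi L+R)+2nm\le2N(\Delta+\kappa)+8N\xi L.$$

As $8N\xi\le1/2$, we obtain $L\le4N(\Delta+\kappa)$.

At the end of the pass, every target in $S$ trails by at most $R+3nm+4\xi L\le\kappa+4\xi L$. Finally, $16N\xi\le1/4$ implies $\kappa+4\xi L\le(5\kappa+\Delta)/4$. ∎

### A.4 Proof of Proposition 1

One resource can protect target 1 or target 2, and a second resource can protect target 3. In game $j\in\{1,2\}$,

$$u_j(x)=1-x,\qquad u_{3-j}(x)=-\frac{1+x}2,\qquad u_3(x)=\gamma-x.$$

In both games, $U_d(1,x)=U_d(2,x)=x-1$ and $U_d(3,x)=\frac12+\frac x{4T}$.

Target $3-j$ is never a best response. The region $\mathcal P_j$ contains $[0,\gamma/4]^3$. The region $\mathcal P_3$ contains the box in which $p_j\in[1-\gamma/2,1-\gamma/4]$ and the other coordinates lie in $[0,\gamma/4]$. So $\beta=1/2$ and $\rho=\gamma/8$ are valid, and $\mathrm{OPT}\ge1/2$.

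The attacker chooses $j$ if $G_j\ge G_3-R$, and 3 otherwise. Every round is regular.

Since $p^1_1+p^1_2\le1$, there is a $j$ for which $p^1_j\le1/2$ with probability at least $1/2$. On this event, in game $j$, we have $G_j(\tau)\ge1/2$ for all $\tau\ge1$, while $G_3(\tau)\le\gamma\tau$. The attacker therefore chooses $j$ in at least $\min\{T,(R+\frac12)/\gamma\}$ rounds, and each of them costs at least $1/2$. In all other rounds together, the defender gains at most $1/4$ relative to OPT. ∎

### A.5 Proof of Theorem 3

We use the result of [8] in the form of [2, Theorem 2.1]. Suppose that a convex set in $\mathbb R^n$ lies in a ball of radius $r_1$ and contains a known ball of radius $r_0$. Then a linear function can be optimized over it to within $\zeta$, with probability $1-\delta$, using $O(n^{4.5}\log\frac{nr_1^2}{r_0\zeta\delta})$ membership queries. Normalizing $f_s$ affects only the logarithm.

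The defender first plays $\mathbf 1/n$ until an interception reveals $s=\mathrm{br}(\mathbf 1/n)$. This takes $O(n\log(3/\delta))$ rounds with probability $1-\delta/3$. Since $u_s(1/n)\ge\lambda$, we have $s\in S$ and $p^*_s\ge1/n$.

Let $K=\{\mathbf p\in\mathcal P_s:p_s\ge1/(4n)\}$. This set is convex, and its closure contains $\mathbf p^*$. With $r_0=\beta/(16n)$, it contains the ball of radius $r_0$ around $(1/n-r_0)\mathbf 1-\mathbf e_s/(2n)$. Indeed, every point of this ball is nonnegative, is dominated by $\mathbf 1/n$, and has $p_s\ge1/(4n)$. Relative to $\mathbf 1/n$, it raises $u_s$ by at least $\beta/(2n)$ and every other payoff by at most $\beta/(4n)$.

Set $\eta=\beta\min\{\epsilon,\rho\}/12$. By Lemma 2, maximizing $f_s$ over $K$ to within $\eta\beta^2/(5n)$ yields a point $\mathbf p$ with $\|\mathbf p-\mathbf p^*\|_\infty\le\eta$. This takes $J=O(n^{4.5}\log\frac N{\epsilon\delta})$ membership queries and fails with probability at most $\delta/3$.

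To answer a query, the defender rejects it if it lies outside $\mathcal P$ or covers $s$ with probability less than $1/(4n)$. Otherwise she plays it for $\lceil4n\ln(3J/\delta)\rceil$ rounds, and accepts exactly when there is an interception at $s$. All answers are correct with probability $1-\delta/3$, and the total number of rounds is as claimed.

Finally, $S=\{t:p_t>\rho\}$. Choose $\hat t\in S$ to maximize $U_d(t,p_t)$, and output $\mathbf p-(5\eta/\beta)\mathbf e_{\hat t}\in\mathcal P$. There, target $\hat t$ gives the attacker at least $\lambda+3\eta$, and every other target gives him at most $\lambda+2\eta$. The defender receives at least $\mathrm{OPT}-2\eta-10\eta/\beta\ge\mathrm{OPT}-\epsilon$. ∎

### A.6 Proof of Corollary 1

Set $\theta=\gamma/10$ and $\eta=\theta\gamma/(2d)$. An *$\eta$-best response* is an action whose payoff is within $\eta$ of the best.

The leader labels each point $\mathbf x$ of a finite $(\eta/4)$-net of her simplex, in the $\ell_1$ norm. If $\tau$ rounds have elapsed, she plays $\mathbf x$ for $\lceil2(R+2\tau+1)/\eta\rceil$ rounds and then for $n(R+1)$ more. The label is the most frequent action in the latter rounds. It was played in a regular round, so it is an $(\eta/2)$-best response to $\mathbf x$. Labeling takes $O_{n,d,\gamma}(R+1)$ rounds.

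She then chooses any follower payoffs that make the game $\gamma$-nondegenerate and make every label an $(\eta/2)$-best response. Call this game the *model*. At every leader strategy, some action is an $\eta$-best response in both the true game and the model. So an action that beats all others by more than $\eta$ in one of the games is an $\eta$-best response in the other. In particular, the two games have the same actions of the first kind.

For such an action, let $\mathbf y$ and $\mathbf y'$ be points at which it has margin at least $\gamma$ in the true game and in the model, respectively. If it is a true best response to $\mathbf x$, then it is an $\eta$-best response in the model to $(1-\theta)\mathbf x+\theta\mathbf y$. A further mixture with $\mathbf y'$, of weight $\theta$, makes it an exact best response in the model. By symmetry, its two values differ by at most $4\theta<\gamma/2$. Both games therefore have the same optimal action $s$.

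Take $\mathbf y,\mathbf y'$ for this action, and let $\mathbf p^\circ=(1-\theta)\mathbf y'+\theta\mathbf 1/d$, which the leader can compute. Since $\mathbf 1/d$ dominates $\mathbf y/d$, we can write $\mathbf p^\circ=(\theta/d)\mathbf y+(1-\theta/d)\mathbf x'$, where $\mathbf x'$ is a mixture with weight at least $1-\theta$ on $\mathbf y'$. In the model, $s$ has margin at least $(1-\theta)\gamma-2\theta>\eta$ at $\mathbf x'$. Its true margin at $\mathbf p^\circ$ is thus at least $\theta\gamma/d-\eta=\eta$.

Playing $\mathbf p^\circ$ for another $O_{n,d,\gamma}(R+1)$ rounds puts $s$ in the lead. Theorem 2, with $h=R+1$, margin $\eta$, and the leader's payoff against $s$ as the objective, gives the bound. ∎
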